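\documentclass[a4paper,11pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A short proof of the Marcinkiewicz--Zygmund strong law for empirical
distribution functions of $\alpha$-mixing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Z\"ahle showed that the empirical distribution function of identically
distributed $\alpha$-mixing random variables has uniform error $o(n^{-r})$
almost surely, where $0\le r<1/2$, if $\alpha(n)=\cO(n^{-\vartheta})$ for some
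$\vartheta>2r$. A self-contained proof of about one page is given. A single
Fourier integral removes the maximum over the sample size and the supremum over
the real line at once, so that no chaining is needed and only the variance of a
scalar sum remains to be estimated. A few additional lines relax the condition
to $\vartheta>r/(1-r)$, which is shown to be optimal.
\end{abstract}


\section{Introduction}\label{sec:intro}

Let $X_1,X_2,\ldots$ be real random variables on a probability space
$(\Omega,\cF,\pr)$ with a common distribution function $F$, and let
$\widehat F_n(x):=\frac1n\sum_{j=1}^n\one_{\{X_j\le x\}}$. Neither stationarity
of $(X_j)$ nor continuity of $F$ is assumed. We ask how much dependence is
compatible with the Marcinkiewicz--Zygmund strong law
\begin{equation}\label{eq:mz}
  n^r\,\|\widehat F_n-F\|_\infty\,\longrightarrow\,0\qquad\pr\text{-a.s.}
\end{equation}
for a given $r\in[0,\frac12)$. One reason for asking is that \eqref{eq:mz}
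passes to plug-in estimators: if a functional $T$ is H\"older continuous of
order $\beta$ at $F$ for the sup-norm, then the error of $T(\widehat F_n)$ is
almost surely $o(n^{-r\beta})$.

The main theorem of Z\"ahle's article \cite[Theorem 2.2]{Zaehle} establishes
\eqref{eq:mz} under a polynomial $\alpha$-mixing condition. Such a result calls
for a bound on
\[
  M_n\,:=\,\max_{1\le k\le n}\ \sup_{x\in\R}\
  k\,\big|\widehat F_k(x)-F(x)\big|,
\]
and in \cite{Zaehle} the variables $k$ and $x$ are dealt with separately. Here
we use that both enter in the same way, through the cutoffs $\one_{\{j\le k\}}$
and $\one_{\{X_j\le x\}}$. After rounding the data, we write both cutoffs as
Fourier integrals. The triangle inequality then gives a bound in which neither
$k$ nor $x$ appears.

Section \ref{sec:laws} states Z\"ahle's theorem and a sharp version of it, and
discusses related work. Section \ref{sec:plugin} records a consequence for
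quantiles. The short proof is Section \ref{sec:proof1}, which relies on no other
result about mixing sequences or empirical processes. The extra estimate needed
for the sharp version is in Section \ref{sec:proof2}.


\section{Strong laws for the empirical distribution function}\label{sec:laws}

Put $\cF_k:=\sigma(X_1,\ldots,X_k)$. Rosenblatt's mixing coefficients are
\[
  \alpha(m):=\sup\big\{|\pr[A\cap B]-\pr[A]\pr[B]|\,:\,k\in\N,\ A\in\cF_k,\
  B\in\sigma(X_{k+m},X_{k+m+1},\ldots)\big\}
\]
for $m\in\N=\{1,2,\ldots\}$. They are nonincreasing and at most $1/4$. The
following is Theorem 2.2 of \cite{Zaehle}.

\begin{theorem}[Z\"ahle]\label{thm:main}
Let $(X_j)$ be identically distributed with distribution function $F$, and let
$r\in[0,\frac12)$. If there are $K>0$ and $\vartheta>2r$ with
$\alpha(m)\le Km^{-\vartheta}$ for all $m\in\N$, then \eqref{eq:mz} holds.
\end{theorem}

The proof in \cite{Zaehle}, which is the only one we know of, has two layers.
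The supremum over $x$ is controlled by quoting Rio's maximal inequality
\cite[Proposition 7.1]{Rio2000}, itself obtained by dyadic chaining. The maximum
over $k$ is controlled by a second dyadic decomposition, following Philipp
\cite{Philipp}, and a union bound over three indices with scale-dependent
thresholds. Both come after a reduction to uniform marginals. In Section
\ref{sec:proof1} all of this is replaced by Lemma \ref{lem:max}.

The device behind that lemma is classical. It is the completion of sums of
P\'olya and Vinogradov (see \cite[Chapter 12]{IK}), which is also a known route
to maximal inequalities of Rademacher--Menshov type. Bounding the uniform error
of an empirical distribution by exponential sums is the idea of the
Erd\H{o}s--Tur\'an inequality (see \cite[Chapter 2]{KN}). For Wasserstein
distances and a fixed sample size, Fourier expansions have been combined with
the covariance inequality for $\alpha$-mixing data by Bobkov and Ledoux
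\cite{BL} and by Borda \cite{Borda}. Our contribution is to complete the sum in
the time index and in the observation simultaneously. A different treatment of
the time index, by an Ottaviani-type inequality, is used in \cite{Buecher,DKMW}
to prove weak convergence of sequential empirical processes under summable
mixing coefficients.

Since Lemma \ref{lem:max} involves first moments only, it yields more than
Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Theorem \ref{thm:main} remains true if $\vartheta>2r$ is replaced by
$\vartheta>r/(1-r)$.
\end{theorem}

Note that $r/(1-r)<2r$ for $0<r<\frac12$. For sums of bounded real random
variables the threshold $r/(1-r)$ is known, and known to be sharp; see Berbee
\cite{Berbee} for $\beta$-mixing and Rio \cite{Rio1995} for $\alpha$-mixing. Yu
\cite{Yu} obtained the corresponding uniform rate in probability under
$\beta$-mixing, and Dedecker and Merlev\`ede \cite{DM} obtained almost sure
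rates for $L^p$-norms of $\widehat F_n-F$. We are not aware of an earlier proof
of Theorem \ref{thm:sharp}. The next example, a nonstationary analogue of the
renewal constructions used for scalar sums, shows that it fails at
$\vartheta=r/(1-r)$.

\begin{example}\label{ex:sharp}
Let $r\in(0,\frac12)$ and $\vartheta:=r/(1-r)$. Cut $\N$ into consecutive
blocks, the $b$th of length $q_b:=\lceil b^{1/\vartheta}\rceil$, and fill the
blocks independently as follows. With probability $1/b$, block $b$ is
\emph{frozen}: all its $X_j$ equal one and the same fair $\{0,1\}$-valued coin.
Otherwise its $X_j$ are independent fair coins. The $X_j$ are then identically
distributed.

Events $A\in\cF_k$ and $B\in\sigma(X_{k+m},X_{k+m+1},\ldots)$ are independent
unless $k$ and $k+m$ lie in the same block $b$. In that case
$m<b^{1/\vartheta}$, and $A$ and $B$ are independent given that block $b$ is not
frozen. This conditioning changes every probability by at most $1/b$, so
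$|\pr[A\cap B]-\pr[A]\pr[B]|\le 3/b$. Hence $\alpha(m)\le 3m^{-\vartheta}$.

The last index $n_b$ of block $b$ satisfies
$n_b\le b\,q_b\le q_b^{1+\vartheta}$, that is, $q_b\ge n_b^{1-r}$. Thus
$n(\widehat F_n(0)-F(0))$ changes by $q_b/2\ge n_b^{1-r}/2$ in absolute value
across a frozen block. Since $\sum_b1/b=\infty$, almost surely infinitely many
blocks are frozen. So the convergence in \eqref{eq:mz} fails with probability
one.\hfill$\Diamond$
\end{example}


\section{A strong law for empirical quantiles}\label{sec:plugin}

Theorem \ref{thm:sharp} can be substituted for Theorem \ref{thm:main} in its
applications to plug-in estimators. As an instance we give
the quantile result of \cite[Section 3.1]{Zaehle} under the weaker mixing
condition. Write $H^\leftarrow(y):=\inf\{x\in\R:H(x)\ge y\}$.

\begin{corollary}\label{cor:quantile}
In the setting of Theorem \ref{thm:sharp}, let $y\in(0,1)$ and suppose that $F$
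has a derivative $d>0$ at $x_0:=F^\leftarrow(y)$. Then
$n^r|\widehat F_n^\leftarrow(y)-x_0|\to0$ $\pr$-a.s.
\end{corollary}

\begin{proof}
The condition on $\vartheta$ is strict, so we may increase $r$ slightly and
assume $r>0$. We have $F(x_0)=y$, because $F$ is continuous at $x_0$. By
\eqref{eq:mz}, almost surely
$\widehat F_n(x_0\pm\varepsilon n^{-r})=y\pm d\varepsilon n^{-r}+o(n^{-r})$ for
every $\varepsilon>0$. Hence
$|\widehat F_n^\leftarrow(y)-x_0|\le\varepsilon n^{-r}$ for all large $n$.
\end{proof}


\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We compare $M_n$ with the quantity
\[
  \Delta_n\,:=\,\sup_{f_1,\ldots,f_n}\
  \ex\Big|\sum_{j=1}^n\big(f_j(X_j)-\ex[f_j(X_j)]\big)\Big|,
\]
where the $f_j$ range over the Borel functions from $\R$ to $[-1,1]$. The
supremum stands outside the expectation, so $\Delta_n$ concerns only one scalar
sum at a time.

\subsection{An auxiliary inequality}\label{sec:aux}

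\begin{lemma}\label{lem:max}
For identically distributed $X_1,\ldots,X_n$ with arbitrary dependence,
\[
  \ex[M_n]\,\le\,2+4\,(1+\log n)^2\,\Delta_n .
\]
\end{lemma}

\begin{proof}
Write $e(s):=e^{2\pi\mathrm{i}s}$ and $c_k(s):=\sum_{h=1}^ke(-hs)$. All
integrals are over $[-\frac12,\frac12]$. For $j,k\in\{1,\ldots,n\}$,
orthogonality and the formula for a geometric sum give
\begin{equation}\label{eq:fourier}
  \one_{\{j\le k\}}=\int c_k(s)\,e(js)\,ds,\qquad
  |c_k(s)|\le w(s):=\min\Big\{n,\frac1{2|s|}\Big\},
\end{equation}
where we used $|\sin\pi s|\ge2|s|$. Note that $\int w(s)\,ds=1+\log n$.

Round the data to $Y_j:=g(X_j)\in\{1,\ldots,n\}$, where
$g(x):=\max\{1,\lceil nF(x)\rceil\}$. Fix $x\in\R$ and put $l:=g(x)$. Then
$X_j\le x$ implies $Y_j\le l$, and
\[
  \pr[Y_j\le l]\,=\,\pr[F(X_j)\le l/n]\,\le\,l/n\,\le\,F(x)+1/n.
\]
(The bound $\pr[F(X_j)\le u]\le u$ holds for every $F$, since $\{F\le u\}$ is
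empty or an increasing union of half-lines $(-\infty,z]$ with $F(z)\le u$.)
Applying \eqref{eq:fourier} to both indicators below, we get for every $k\le n$
\begin{align*}
  k\big(\widehat F_k(x)-F(x)\big)
  &\,\le\,1+\sum_{j=1}^n\one_{\{j\le k\}}
      \big(\one_{\{Y_j\le l\}}-\pr[Y_j\le l]\big)\\
  &\,=\,1+\iint c_k(s)\,c_l(t)\,S(s,t)\,ds\,dt\\
  &\,\le\,1+\iint w(s)\,w(t)\,|S(s,t)|\,ds\,dt\ =:\ R,
\end{align*}
where
\[
  S(s,t):=\sum_{j=1}^n\big(e(js+Y_jt)-\ex[e(js+Y_jt)]\big).
\]
The random variable $R$ depends on neither $k$ nor $x$. The real and imaginary
parts of $S(s,t)$ are sums of the kind occurring in $\Delta_n$. Thus
$\ex|S(s,t)|\le2\Delta_n$, and $\ex[R]\le1+2(1+\log n)^2\Delta_n$ by Fubini's
theorem.

Replacing $(X_j)$ by $(-X_j)$ leaves $\Delta_n$ unchanged. It gives a random
variable $R'\ge0$, with the same bound on its mean, such that
$k(F(x-)-\widehat F_k(x-))\le R'$ for all $k\le n$ and $x\in\R$. By
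right-continuity this also holds with $x$ in place of $x-$. Hence
$M_n\le R+R'$.
\end{proof}

\subsection{Completion of the proof}\label{sec:completion}

Let $U$ and $V$ be $[-1,1]$-valued and measurable with respect to $\cF_k$ and
$\sigma(X_{k+m})$, respectively. We recall the familiar covariance inequality
(cf.\ \cite[Chapter 1]{Rio2000}) together with its proof. Writing
$U=-1+\int_{-1}^1\one_{\{U>u\}}\,du$, and likewise for $V$, we have
\begin{equation}\label{eq:cov}
  |\cov(U,V)|\,=\,\Big|\int_{-1}^1\!\int_{-1}^1
  \cov\big(\one_{\{U>u\}},\one_{\{V>v\}}\big)\,du\,dv\Big|\,\le\,4\alpha(m).
\end{equation}

As $2r<1$, we may decrease $\vartheta$ so that $2r<\vartheta<1$. Bounding the
first absolute moment by the standard deviation and using \eqref{eq:cov}, we
obtain
\[
  \Delta_n^2\,\le\,n+8n\sum_{m=1}^{n-1}\alpha(m)\,=\,\cO(n^{2-\vartheta}).
\]
Therefore
\begin{equation}\label{eq:gamma}
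  \Delta_n=\cO(n^\gamma)\qquad\text{for some }\gamma\in(0,1-r),
\end{equation}
namely for $\gamma=1-\vartheta/2$. By Lemma \ref{lem:max} and \eqref{eq:gamma},
the variables $W_N:=2^{N(r-1)}M_{2^N}$ have means
$\cO(N^2\,2^{-N(1-r-\gamma)})$, which are summable in $N$. So
$\sum_NW_N<\infty$, and hence $W_N\to0$, almost surely. Finally,
\[
  n^r\|\widehat F_n-F\|_\infty\,\le\,n^{r-1}M_{2^N}\,\le\,2\,W_N
  \qquad\text{for }2^{N-1}<n\le2^N .
\]
This proves Theorem \ref{thm:main}.\qed


\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

In Section \ref{sec:proof1} the mixing condition served only to establish
\eqref{eq:gamma}. Since $r/(1-r)<1$, we may assume $r/(1-r)<\vartheta<1$. Then
$\gamma:=1/(1+\vartheta)<1-r$, and it suffices to show
$\Delta_n=\cO(n^\gamma)$. We use a standard step from martingale approximation:
before computing the variance, subtract from each summand its conditional
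expectation given the distant past.

Fix Borel functions $f_j:\R\to[-1,1]$ and put $\xi_j:=f_j(X_j)-\ex[f_j(X_j)]$.
Let $\cF_k$ be trivial for $k\le0$, and set $\alpha(0):=1/4$. Then
\begin{equation}\label{eq:cond}
  \ex\big|\ex[\xi_j\,|\,\cF_{j-m}]\big|\,\le\,4\alpha(m)
  \qquad\text{for all }m\ge0 .
\end{equation}
For $1\le m<j$ this is \eqref{eq:cov} with
$U=\operatorname{sign}\ex[\xi_j|\cF_{j-m}]$ and $V=f_j(X_j)$. For $m=0$ it
follows from $\ex[\xi_j^2]\le1$, and for $m\ge j$ the left-hand side vanishes.

Let $q\in\N$, and split $\xi_j=\zeta_j+\eta_j$ with
\[
  \zeta_j:=\ex[\xi_j\,|\,\cF_{j-q}],\qquad
  \eta_j:=f_j(X_j)-\ex[f_j(X_j)\,|\,\cF_{j-q}].
\]
By \eqref{eq:cond}, $\ex|\zeta_j|\le4\alpha(q)$. Each $\eta_j$ is
$\cF_j$-measurable with $|\eta_j|\le2$, so for $0\le m<j$
\[
  \big|\ex[\eta_{j-m}\,\eta_j]\big|\,\le\,
  2\,\ex\big|\ex[\eta_j\,|\,\cF_{j-m}]\big| .
\]
The right-hand side is zero for $m\ge q$. For $m<q$ it is at most
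$8\alpha(m)+8\alpha(q)\le16\alpha(m)$, again by \eqref{eq:cond}. Estimating
$\sum_j\zeta_j$ in $L^1$ and $\sum_j\eta_j$ in $L^2$, we arrive at
\[
  \Delta_n\,\le\,4n\,\alpha(q)+\Big(32\,n\sum_{m=0}^{q-1}\alpha(m)\Big)^{1/2}
  \,=\,\cO\big(nq^{-\vartheta}+n^{1/2}q^{(1-\vartheta)/2}\big).
\]
For $q:=\lceil n^\gamma\rceil$ both terms are $\cO(n^\gamma)$. This proves
Theorem \ref{thm:sharp}.\qed


\end{document}
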